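# Cross-Validation of Kernel Density Estimators for Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether least squares cross-validation notices that its data form the orbit of a deterministic map. We work with the geometrically $\mathcal C$-mixing systems of Hang, Steinwart, Feng and Suykens (2016). To first order, it does not notice. If the invariant density is bounded, leave-one-out cross-validation is almost surely asymptotically optimal among all bandwidths, with no regularity required of the map or the density. To second order, it does notice, and the principle of whitening by windowing fails. Under mild regularity we find the limit laws of the stochastic error, of the selected bandwidth and of its excess loss. They contain an explicit series in the derivatives of the iterates of the map, which is absent for independent data and is not removed by leaving out neighbouring observations. Finally, for the logistic map, cross-validation selects a bandwidth asymptotic to an explicit multiple of $1/n$ and is inconsistent.

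**Keywords:** kernel density estimation, dynamical system, $\mathcal C$-mixing process, cross-validation, degenerate U-statistic, central limit theorem

## 1 Introduction

The long-run behaviour of a chaotic map $T$ is described by its invariant density $f$. Given a single orbit $X_i=T^i(X_0)$, a standard estimate of $f$ is

$$f_{D,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

Hang et al. (2016) proved consistency and convergence rates for this estimator under geometric $\mathcal C$-mixing. Related results are due to Prieur (2001), Maume-Deschamps (2006) and Ragache and Wintenberger (2006). In all of them the bandwidths are fixed in advance.

Hang et al. also compared data-driven bandwidths numerically. Their tables have a curious feature. For $n\ge5000$, leave-one-out cross-validation has the same error, to four digits, as two modifications designed for dependent data. Yet the dependence could not be stronger, since each observation is a function of the previous one. This suggests the question studied here: *does cross-validation behave on a chaotic orbit as it does on an independent sample?*

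For independent data, the theory has two layers. Stone (1984) proved asymptotic optimality for bounded densities. The fluctuations of the error were found by Bickel and Rosenblatt (1973) and Hall (1984), and those of the selected bandwidth by Hall and Marron (1987) and van Es (1992). Optimality persists under strong mixing (Hart and Vieu, 1990). Under absolute regularity and conditions on joint densities, the stochastic error even keeps its i.i.d. limit law (Takahata and Yoshihara, 1987; Neumann and Paparoditis, 2000). These are instances of *whitening by windowing* (Hart, 1996): localizing in space removes dependence in time. They do not apply to an orbit, which is not strongly mixing and has no joint densities.

We show that the first layer carries over to orbits and the second does not. For example, with the Gaussian kernel, the asymptotic variance of $\|f_{D,h}-\mathbb Ef_{D,h}\|_2^2$ is its i.i.d. value multiplied by

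$$\Gamma_T=1+\frac{2}{\|f\|_2^2}\sum_{k\ge1}\int f(x)^2\,\det\Big(\frac{I+J_k(x)^{\top}J_k(x)}2\Big)^{-1/2}dx>1,\tag{1}$$

where $J_k$ is the Jacobian matrix of $T^k$. The cause is that two points of the orbit which are far apart in time, but close in space, remain close for several steps. Leaving out temporal neighbours does not affect such pairs.

Section 2 fixes the setting. Section 3 states the main results and compares them with earlier work. Section 4 treats the three example maps of Hang et al. Proofs are collected in Section 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

For $g:\mathbb R^d\to\mathbb R$ we write $g_h=h^{-d}g(\cdot/h)$, and $\tilde g$ for the Fourier transform. Let $\mathcal G$ be the class of even Lipschitz functions satisfying $|g(u)|\le Ce^{-c|u|}$ for some $C,c>0$. We put $\|\phi\|_{\mathcal C}=\|\phi\|_\infty+\mathrm{Lip}(\phi)$, $P\phi=\int\phi\,dP$ and $N=nh^d$.

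Constants may change from line to line. So may $\lambda_n$, which denotes a factor of the form $C(\log n)^C$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By Borel–Cantelli, polynomially many such events, with uniform bounds, almost surely hold together for all large $n$.

### 2.2 Dynamical Systems and $\mathcal C$-mixing

Let $\Omega\subset\mathbb R^d$ be a bounded Borel set, and let the Borel map $T:\Omega\to\Omega$ preserve a probability measure $P$ with density $f$. Let $X_0\sim P$ and $X_i=T^i(X_0)$. The $\sigma$-algebras $\mathcal F_i=\sigma(X_i)=\sigma(X_j:j\ge i)$ decrease with $i$.

**Assumption 1 (mixing).** There are $c_0,b>0$ and $\gamma\in(0,1]$ such that, for all Lipschitz $\phi$ and all $k\ge1$,
$$\big|\mathbb E[\phi(X_0)\mid\mathcal F_k]-P\phi\big|\le d_k\|\phi\|_{\mathcal C}\quad\text{a.s.},\qquad d_k=c_0e^{-bk^\gamma}.$$

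By duality, this is geometric time-reversed $\mathcal C$-mixing with $\mathcal C=\mathrm{Lip}$. On an interval it follows from the version with $\mathcal C=BV$. By separability, the inequality holds simultaneously for all $\phi$ under a regular conditional law. It therefore applies to $\mathcal F_k$-measurable random functions $\phi$.

The next two assumptions are used only for the second-order results.

**Assumption 2 (regularity).** There is $\alpha>0$ such that, for each $\theta\in(0,1/2]$, the map $T$ agrees with a $\theta^{-\alpha}$-Lipschitz map $S:\mathbb R^d\to\mathbb R^d$ outside a set of $P$-measure at most $\theta$.

Then $T^k=S^k$ outside a set of measure $k\theta$. Hence $T^k$ has an approximate derivative $J_k(x)$ for $P$-almost every $x$. For piecewise smooth maps it is the ordinary derivative.

**Assumption 3 (returns).** $\Pr(|X_k-X_0|\le t)\le Ct^d$ for all $k\ge1$ and $t>0$.

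**Examples.** The $\beta$-map $\beta x\bmod1$, the Gauss map $1/x\bmod 1$ and the logistic map $4x(1-x)$ satisfy Assumption 1 (Hang et al., 2016, Section 2.2). Assumption 2 follows by removing small neighbourhoods of the discontinuities and of $0$.

The first two maps have bounded densities and satisfy Assumption 3. Indeed, on each branch $Z$ of $T^k$ we have $|(T^k)'-1|\ge c|(T^k)'|$. So $\{x\in Z:|T^kx-x|\le t\}$ has length at most $Ct\sup_Z|(T^k)'|^{-1}$. The sum of these suprema over $Z$ is bounded in $k$. For the Gauss map this follows from bounded distortion. For the $\beta$-map it holds because there are at most $\beta^{k+1}/(\beta-1)$ branches (Rényi, 1957).

### 2.3 Cross-Validation: Assumptions and Formulations

Throughout, the kernel $K\in\mathcal G$ is a probability density. This includes the triangle, Epanechnikov and Gaussian kernels. Put
$$R=\|K\|_2^2,\qquad W=K*K-2K,$$
$$\mathrm{ISE}(h)=\|f_{D,h}-f\|_2^2,\qquad B(h)=\|K_h*f-f\|_2^2,\qquad M(h)=B(h)+\frac R{nh^d}.$$

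Cross-validation with gap $l$ selects a minimizer $\hat h_l$, over **all** $h>0$, of
$$\mathrm{CV}_l(h)=\|f_{D,h}\|_2^2-\frac2n\sum_{i=1}^n\frac1{n_i}\sum_{j:|j-i|>l}K_h(X_i-X_j),\qquad n_i=\#\{j:|j-i|>l\}.$$
The gaps $l=0,1,2$ give the selectors LSCV, MLSCV-1 and MLSCV-2 of Hang et al. We allow any deterministic $l=l_n$ bounded by a power of $\log n$.

## 3 Optimality and Fluctuation Analysis

### 3.1 An Overview of the Analysis

Let
$$\nu=\sum_{i=1}^n(\delta_{X_i}-P),\qquad Q_h(g)=\iint g\Big(\frac{x-y}h\Big)\,d\nu(x)\,d\nu(y).$$
Let $\mathrm{CV}^*$ be $\mathrm{CV}_0$ with each $n_i$ replaced by $n$. Expanding the squares gives

$$\mathrm{ISE}(h)=B(h)+\frac2n\,\nu\big(K_h*(K_h*f-f)\big)+\frac{Q_h(K*K)}{nN},\tag{2}$$

$$\mathrm{CV}^*(h)=P(W_h*f)+\frac RN+\frac2n\,\nu(W_h*f)+\frac{Q_h(W)-nW(0)}{nN}.\tag{3}$$

If $f\in L_2$, then $P(W_h*f)=B(h)-\|f\|_2^2$.

Everything thus depends on the quadratic form $Q_h$. Its leading term comes from the diagonal $i=j$, because a mixing orbit rarely returns close to itself in a short time. Its fluctuations come from close encounters at distant times, and these occur in runs.

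### 3.2 Results on Asymptotic Optimality

**Theorem 1.** *Suppose that Assumption 1 holds and $f$ is bounded. Then, almost surely, $\hat h_l$ exists for all large $n$ and*
$$\frac{\mathrm{ISE}(\hat h_l)}{\inf_{h>0}\mathrm{ISE}(h)}\longrightarrow1.$$

In particular, for squared loss, ordinary leave-one-out cross-validation is asymptotically optimal for every system in this class.

### 3.3 Fluctuations of the Stochastic Error Term

For $g\in\mathcal G$ define
$$V_0(g)=\|f\|_2^2\|g\|_2^2,\qquad V_T(g)=V_0(g)+2\sum_{k\ge1}\iint f(x)^2\,g(u)\,g\big(J_k(x)u\big)\,du\,dx.$$
This is a sum of correlations for the tangent map $(x,u)\mapsto(Tx,J_1(x)u)$.

Let $I_n=\|f_{D,h}-K_h*f\|_2^2$. For independent data, $nh^{d/2}(I_n-\mathbb EI_n)$ is asymptotically normal with variance $2V_0(K*K)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $f$ is bounded, and $n^{-1+\epsilon}\le h^d\le n^{-\epsilon}$ for some $\epsilon>0$. Then the series $V_T(g)$ converges absolutely for every $g\in\mathcal G$, and the following hold.*

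*(i) We have $V_T(K*K)>V_0(K*K)$, and*
$$nh^{d/2}(I_n-\mathbb EI_n)\Rightarrow\mathcal N\big(0,\,2V_T(K*K)\big).$$

*(ii) Under Assumption 3, $\mathbb EI_n$ may be replaced by $R/(nh^d)$.*

*(iii) Put $n'=\lfloor n/4\rfloor$, $G(x,y)=(K*K)((x-y)/h)$ and*
$$\hat a_k=\frac1{n'^2h^d}\sum_{i=1}^{n'}\sum_{j=2n'+1}^{3n'}G(X_i,X_j)\,G(X_{i+k},X_{j+k}).$$
*Then $\hat a_0+2\sum_{1\le k\le\log n}\hat a_k\to V_T(K*K)$ in probability.*

Thus the usual Bickel–Rosenblatt test of a hypothesized invariant density has the wrong asymptotic level for *every* system with bounded density satisfying Assumptions 1–3. Part (iii) corrects the test without knowledge of $T$. For the Gaussian kernel, integrating over $u$ shows that $V_T(K*K)/V_0(K*K)$ equals (1).

### 3.4 Fluctuations of the Selected Bandwidth

Here $K$ is the standard Gaussian density. Let $\partial=h\,\frac{d}{dh}$, so that $\partial g_h=(\dot g)_h$ with $\dot g(u)=-d\,g(u)-u\cdot\nabla g(u)$. Put $\psi=\dot W$ and $\chi=-\dot K$. Their Fourier transforms are
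$$\tilde\psi(\omega)=2|\omega|^2\tilde K(\omega)\big(1-\tilde K(\omega)\big),\qquad\tilde\chi(\omega)=|\omega|^2\tilde K(\omega).\tag{4}$$
For Lipschitz $\phi$, let
$$\sigma_T^2(\phi)=\mathrm{Var}\,\phi(X_0)+2\sum_{k\ge1}\mathrm{Cov}\big(\phi(X_0),\phi(X_k)\big)\ge0.$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $f$ is bounded, and $B(h)\sim b_0h^{2s}$ as $h\to0$ for some $b_0,s>0$. Let $h_n$ minimize $M$, and put $N=nh_n^d$ and $\Delta=d(2s+d)R$. Then $V_T(\psi)>V_0(\psi)$, $V_T(\chi)>V_0(\chi)$, and the following hold.*

*(i) The selected bandwidth is asymptotically normal:*
$$\frac{\Delta\,h_n^{-d/2}\,(\hat h_l/h_n-1)}{\sqrt{2V_T(\psi)+4N\sigma_T^2(\psi_{h_n}*f)}}\Rightarrow\mathcal N(0,1).$$

*(ii) The gap has an effect of smaller order: $\hat h_l/\hat h_0-1=O_P\big((l+1)h_n^d\big)$.*

*(iii) For a standard normal $Z$, the excess loss satisfies*
$$\frac{n\Delta\,\big(\mathrm{ISE}(\hat h_l)-\inf_h\mathrm{ISE}(h)\big)}{4V_T(\chi)+2N\sigma_T^2(\chi_{h_n}*f)}\Rightarrow Z^2.$$

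The condition on $B$ covers smooth and discontinuous densities.

- If $f$ lies in the Sobolev space $H^3(\mathbb R^d)$, then $s=2$. The term with $\sigma_T^2$ in (i) is $O(\lambda_nh_n^2)$ and disappears.
- If $d=1$ and $f$ has bounded variation on $\mathbb R$ with at least one jump, then $s=1/2$. To see this, write $(f-K_h*f)(x)=\int U((x-y)/h)\,df(y)$, where $U$ is $\mathbf 1_{[0,\infty)}$ minus the normal distribution function. By dominated convergence, $B(h)/h$ tends to $\|U\|_2^2$ times the sum of the squared jumps.

For a fixed gap, the bound in (ii) is the square of the sampling scale $h_n^{d/2}$ in (i). This gives an asymptotic reason for the kind of agreement seen in the tables of Hang et al.

### 3.5 Comments and Discussions

Theorem 1 extends the theorems of Stone (1984) and Hart and Vieu (1990) to deterministic orbits. The closest result I know beyond strong mixing is that of Lerasle (2011). It concerns projection estimators selected by block-resampling penalties under $\tau$-mixing.

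Denker and Gordin (2014) proved limit theorems for degenerate quadratic statistics of measure-preserving maps. Their kernel is fixed, and the derivative of the map plays no role.

The clustering behind $V_T$ has two precedents. Good (1953) showed that the chi-square statistic of overlapping strings of random digits does not have its usual law. For binary digits this is a dyadic histogram of the doubling map. Coelho and Collet (1994) studied clusters of close approaches of two orbits of an expanding circle map in the Poisson regime. To my knowledge, Theorems 2 and 3 are the first limit laws for these kernel statistics along the orbits of a general class of maps.

The proofs borrow two ideas. The use of (2) and (3) follows the i.i.d. theory. The clustering of time indices in Lemma 10 follows Björklund and Gorodnik (2020).

## 4 Bandwidth Selection for Three Classical Maps

We use the Gaussian kernel throughout this section.

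**The $\beta$-map.** Here $J_k=\beta^k$, so
$$\Gamma_T=1+2\sum_{k\ge1}\sqrt{\frac2{1+\beta^{2k}}}\ \ge\ \frac{\beta+1}{\beta-1}.$$
The inflation is unbounded as $\beta\downarrow1$. For $\beta=2$ it is about $3.65$, and the one-sided Bickel–Rosenblatt test of nominal level $5\%$ has asymptotic level about $19\%$.

**The Gauss map.** The density $f(x)=1/((1+x)\log2)$ jumps at both endpoints. Theorem 3 applies with $h_n\asymp n^{-1/2}$. The map carries a neighbourhood of one endpoint onto a neighbourhood of the other, and this inflates the linear terms too.

**Proposition 4.** *For the Gauss map, let $g\in\{\psi,\chi\}$, $\Psi(u)=\int_{-\infty}^ug$ and $c_g=f(1)^3\int_0^\infty\Psi^2$. Then*
$$\sigma_T^2(g_{h_n}*f)\sim13\,c_gh_n,\qquad\text{whereas}\qquad\mathrm{Var}\,(g_{h_n}*f)(X_0)\sim9\,c_gh_n.$$

Hence $n^{1/4}(\hat h_l/h_n-1)$ has a normal limit, and both components of its variance exceed their i.i.d. values.

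**The logistic map.** The density $f(x)=1/(\pi\sqrt{x(1-x)})$ is unbounded, and cross-validation fails.

**Theorem 5.** *For $T(x)=4x(1-x)$, almost surely*
$$n\hat h_l\to\frac{\pi^2R}2=\frac{\pi^{3/2}}4\qquad\text{and}\qquad\liminf_{n\to\infty}\|f_{D,\hat h_l}-f\|_1>0.$$

The failure is caused by the poles of $f$, and is of the type found by Devroye (1989) for independent data. The experiments of Hang et al. add a small Gaussian noise to the orbit, which removes the poles. Theorem 5 concerns the noiseless model.

## 5 Proofs of Sections 3 and 4

Assumption 1 is in force throughout. Put $m=l+\lceil(\log n)^{2/\gamma}\rceil$, so that $m>l$ and $\sum_{k\ge m}k\,d_k$ is negligible. Write $e_h(x)=e^{-c|x|/h}$, with $c$ small enough that $|g(x/h)|\le Ce_h(x)$ for the finitely many $g\in\mathcal G$ in use.

In Lemmas 7–9 we assume that, for some $\kappa\ge1/2$,
$$\sup_yP\{x:|x-y|\le t\}\le Ct^\kappa\qquad(t>0).$$
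This holds with $\kappa=d$ for bounded $f$, and with $\kappa=1/2$ for the logistic map. It implies $Pe_h(\cdot-y)\le Ch^\kappa$.

### 5.1 Uniform Bounds

**Lemma 6.** *Let $I\subset\{1,\dots,n\}$ be an interval. For $i\in I$, let $\phi_i$ be an $\mathcal F_{i+m}$-measurable random function. Suppose that $\|\phi_i\|_{\mathcal C}\le n^C$, $\|\phi_i\|_\infty\le u$ and $P\phi_i^2\le v$, where $u,v$ are deterministic. Then w.o.p.*
$$\Big|\sum_{i\in I}\big(\phi_i(X_i)-P\phi_i\big)\Big|\le\lambda_n(\sqrt{nv}+u+1).$$

*Proof.* By Assumption 1, the first two conditional moments of $\phi_i(X_i)$ given $\mathcal F_{i+m}$ differ negligibly from $P\phi_i$ and $P\phi_i^2$. Read each residue class modulo $m$ backwards in time. Along it, the variables $\phi_i(X_i)-\mathbb E[\phi_i(X_i)\mid\mathcal F_{i+m}]$ are martingale differences. They are bounded by $2u$ and have total conditional variance at most $nv+1$.

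By the inequality of Freedman (1975), their sum exceeds $x$ in modulus with probability at most
$$2\exp\Big(-\frac{x^2}{2(nv+1+2ux)}\Big).$$
Take $x=(\sqrt{nv+1}+u)\log^2n$ and add the $m$ classes. ∎

The contribution of short returns is measured by
$$E_n(h)=\sum_{0<|i-j|<m}e_h(X_i-X_j),\qquad r_n(h)=\lambda_n(h^{\kappa/2}+n^{-1/2})+\frac{E_n(h)}n.$$

**Lemma 7.** *Let $\delta_k=\exp(-bk^\gamma/4)$.*

*(a) $\mathbb E[e_h(X_0-y)\mid\mathcal F_k]\le C(h^\kappa+\delta_k)$, simultaneously for all $y$, $h>0$ and $k\ge0$.*

*(b) $\Pr(X_0=X_k)=0$ for all $k\ge1$.*

*(c) Almost surely, $r_n(h)\le\lambda_nh^{\kappa/2}+o(1)$ uniformly in $h\le1$.*

*Proof.* (a) Bound $e_h$ by $e_t$ with $t=\max(h,\sqrt{d_k})$. Assumption 1 gives the bound $Ct^\kappa+d_k(1+c/t)$. The case $k=0$ is trivial.

(b) If $X_0=X_k$, then $X_0=X_{jk}$ for all $j$. Apply (a) with $y=X_{jk}$, let $h\to0$, and then let $j\to\infty$.

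(c) Put $t_n=m^{-2/\kappa}$. For $h\ge t_n$ we have $E_n(h)/n\le2m\le2m^2h^{\kappa/2}$. By monotonicity in $h$, it remains to show that $E_n(t_n)=o(n)$.

Let $A_k=n^{-1}\sum_{i\le n}e_{t_n}(X_i-X_{i+k})$. Assumption 1 implies ergodicity, so Birkhoff's theorem and (b) give $A_k\to0$ for each fixed $k$. By (a) and Azuma's inequality along the residue classes modulo $k$, w.o.p.
$$A_k\le C(m^{-2}+\delta_k)+\lambda_nn^{-1/2}\qquad(1\le k<m).$$
Hence $\limsup E_n(t_n)/n\le C\sum_{k>k_0}\delta_k$ for every $k_0$. ∎

**Lemma 8.** *Let $g\in\mathcal G$. W.o.p., uniformly in $h\in[n^{-3},1]$,*
$$|Q_h(g)-ng(0)|\le Cn\,r_n(h),\qquad\sum_{i\ne j}e_h(X_i-X_j)\le Cn^2h^\kappa+Cn\,r_n(h).$$

*Proof.* Let $G(x,y)=g((x-y)/h)$, and let $\bar G$ be $G$ centred under $P$ in both variables. Then $Q_h(g)=\sum_{i,j}\bar G(X_i,X_j)$ and $\bar G=G+O(h^\kappa)$. The terms with $|i-j|<m$ sum to $ng(0)+O(E_n(h)+nmh^\kappa)$.

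The other terms sum to $2\sum_i(\Xi_i(X_i)-P\Xi_i)$, where
$$\Xi_i(x)=\sum_{j=i+m}^n\big(G(x,X_j)-PG(x,\cdot)\big)$$
is $\mathcal F_{i+m}$-measurable. Apply Lemma 6 to $G(x,\cdot)$, for $x$ in a net of $\Omega$ of polynomial size. This gives, w.o.p.,
$$\max_i\|\Xi_i\|_\infty\le u:=\lambda_n(1+\sqrt{nh^\kappa}).$$
Now apply Lemma 6 to $\phi_i=\Xi_i\mathbf 1\{\|\Xi_i\|_\infty\le u\}$, with $v=u^2$. The sum is at most $\lambda_n(\sqrt n+nh^{\kappa/2})$ in modulus. It is $n^C$-Lipschitz in $h$, so a net in $h$ gives uniformity.

The second bound follows by taking $g=e_1$ and undoing the centring. ∎

**Lemma 9.** *Almost surely, for all large $n$, we have $\mathrm{CV}_l(h)>0$ for all $h\le n^{-3}$. Moreover, uniformly in $h\in[n^{-3},1]$,*
$$\mathrm{CV}_l(h)=P(W_h*f)+\frac RN+\frac2n\,\nu(W_h*f)+O\Big(\frac{r_n(h)}N\Big).\tag{5}$$
*For Gaussian $K$, one may apply $\partial$ or $\partial^2$ to (5), with the same error bound.*

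*Proof.* Since $n-2l-1\le n_i\le n$,
$$|\mathrm{CV}_l-\mathrm{CV}^*|(h)\le\frac C{nN}\Big(\sum_{0<|i-j|\le l}e_h(X_i-X_j)+\frac{l+1}n\sum_{i\ne j}e_h(X_i-X_j)\Big).\tag{6}$$
By Lemma 8 this is $O(r_n(h)/N)$, after enlarging $\lambda_n$. Then (5) follows from (3) and Lemma 8. Applying $\partial$ replaces each kernel $g$ by $\dot g$, which lies in $\mathcal G$ in the Gaussian case. So the same argument, including (6), applies to the derivatives.

By Lemmas 7 and 8, $\sum_{i\ne j}e_h(X_i-X_j)=o(n)$ at $h=n^{-3}$, and hence for all smaller $h$. For these $h$ the definition gives $\mathrm{CV}_l(h)=(R+o(1))/N>0$. ∎

### 5.2 Proofs of Theorems 1 and 5

**Proof of Theorem 1.** We have $1-\tilde K(\omega)\ge c\min(|\omega|^2,1)$, and $|\tilde f|\ge1/2$ near the origin. Plancherel's theorem gives $B(h)\ge c\min(h^4,1)$. Therefore
$$nM(h)\ge c\,n^{d/(d+4)}\qquad\text{for all }h>0.\tag{7}$$

The empirical measure converges weakly to $P$ almost surely. For fixed $t>0$, the kernels with $h\ge t$ are uniformly bounded and uniformly Lipschitz. So $\mathrm{ISE}(h)$ and $\mathrm{CV}_l(h)+\|f\|_2^2$ converge to $B(h)$, uniformly in $h\ge t$.

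Choose $t$ with $B(t)<\min(\|f\|_2^2,\inf_{h\ge1}B(h))$. For $h\le n^{-3}$, we have $\mathrm{CV}_l(h)>0$ by Lemma 9, and $\|f_{D,h}\|_2^2\ge R/N\to\infty$. Hence, for large $n$, both criteria attain their infima, and do so only in $[n^{-3},1]$.

On this interval, Lemma 7(c) and (7) give
$$\frac{r_n(h)}N\le\lambda_n\sqrt{\frac{M(h)}n}+o\big(M(h)\big)=o\big(M(h)\big).$$
The function $K_h*(K_h*f-f)$ is bounded uniformly in $h$, and its squared $L_2(P)$-norm is at most $\|f\|_\infty B(h)$. By Lemma 6 and a net in $h$, the linear term in (2) is at most $\lambda_n(\sqrt{B(h)/n}+1/n)=o(M(h))$. With Lemma 8 we obtain, uniformly,
$$\mathrm{ISE}(h)=(1+o(1))\,M(h).\tag{8}$$

Next, $W_h*f+f=(\delta_0-K_h)*(f-K_h*f)$, with $\delta_0$ the Dirac mass. Thus
$$\|W_h*f-W_{h'}*f\|_2\le2\sqrt{B(h)}+2\sqrt{B(h')}.$$
Apply Lemma 6 to this bounded Lipschitz difference and use (5). Uniformly in $h,h'\in[n^{-3},1]$,
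$$\mathrm{CV}_l(h)-\mathrm{CV}_l(h')=M(h)-M(h')+o\big(M(h)+M(h')\big).$$
Take $h=\hat h_l$, and let $h'$ minimize $M$. Then $M(\hat h_l)\le(1+o(1))\min M$, and (8) finishes the proof. ∎

**Proof of Theorem 5.** The difference of two independent variables with density $f$ has density
$$p(t)=\frac2{\pi^2}\,\mathbf K\big(\sqrt{1-t^2}\big),\qquad0<|t|<1,$$
where $\mathbf K$ is the complete elliptic integral of the first kind. In particular, $p(t)=\frac2{\pi^2}\log(4/|t|)+o(1)$ as $t\to0$. Since $\int W=-1$,
$$P(W_h*f)=\int W(u)p(hu)\,du=\frac2{\pi^2}\log h+c(h),$$
where $c(h)$ is bounded on $(0,1]$ and converges as $h\to0$.

Similarly $P|W_h*f|\le C\log(e/h)$, and $\|W_h*f\|_\infty\le Ch^{-1/2}$. By Lemma 6 and a net in $h$, the linear term in (5) is at most
$$\lambda_n\big(n^{-1/4}N^{-1/4}+n^{-1/2}N^{-1/2}\big).$$
Also $r_n(h)/N\le\lambda_nn^{-1/4}N^{-3/4}+o(1/N)$. Hence, uniformly in $h\in[n^{-3},1]$,
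$$\mathrm{CV}_l(h)+\frac2{\pi^2}\log n=\frac RN+\frac2{\pi^2}\log N+c(h)+o(1+1/N).$$

The minimum of $\mathrm{CV}_l$ on this interval tends to $-\infty$. The criterion is positive for smaller $h$ and bounded for larger $h$, so $\hat h_l$ lies in the interval. The display shows that $n\hat h_l$ stays in a compact subset of $(0,\infty)$. It therefore converges to the unique minimizer $\pi^2R/2$ of $R/N+2\pi^{-2}\log N$. Here $R=1/(2\sqrt\pi)$.

Now put $h=\hat h_l$, and suppose that $\|f_{D,h}-f\|_1\to0$ along a subsequence. Let $D$ be the empirical measure. For any probability density $L$ and any $\zeta\in L_1$,
$$\|L_h*(D-P)\|_1\le2\|L-K*\zeta\|_1+\|\zeta\|_1\,\|K_h*(D-P)\|_1.$$
Since $\tilde K$ has no zeros, $K*L_1$ is dense in $L_1$ by Wiener's theorem. It follows that $\|L_h*D-f\|_1\to0$ along the subsequence.

Take $L$ supported in $[-\epsilon,\epsilon]$. Then $L_h*D$ is supported on a set of length at most $2\epsilon nh\le C\epsilon$. For small $\epsilon$, every such set has $P$-measure below $1/2$. This is a contradiction. ∎

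### 5.3 A Central Limit Theorem for $Q_h$

From now on Assumption 2 holds and $f$ is bounded. For times $t=(t_1,\dots,t_q)$ define the cumulant measure
$$\mathsf k_t=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\ \bigotimes_{A\in\pi}\mathrm{law}\big((X_{t_a})_{a\in A}\big),$$
where $\pi$ runs over the partitions of $\{1,\dots,q\}$. Each of the $q$ marginals of $|\mathsf k_t|$ is at most $C_qP$.

**Lemma 10.** *Fix $q\ge2$. There is a factor $\lambda_n$ such that $\sup_{\|F\|_{\mathcal C}\le1}|\int F\,d\mathsf k_t|$ is negligible, uniformly over all $t$ of diameter greater than $\lambda_n$.*

*Proof.* Let $u_0=1$ and $u_{j+1}=\lceil(qu_j\log^3n)^{1/\gamma}\rceil$. The sorted times have $q-1$ consecutive gaps. So for some $j<q$ no gap lies in $(u_j,u_{j+1}]$. Cut the times at the gaps exceeding $u_{j+1}$. The resulting clusters have diameter at most $qu_j$. If $t$ has diameter greater than $qu_q$, there are at least two clusters.

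Take $S$ from Assumption 2 with $\theta=e^{-\log^2n}$. If the earliest cluster starts at time $i$, replace each $X_{i+k}$ in it by $S^k(X_i)$. This changes nothing outside an event of probability $qu_j\theta$.

Given the later clusters, $F$ is now a function of $X_i$ with $\mathcal C$-norm at most $C\theta^{-\alpha qu_j}$. By Assumption 1, we can integrate $X_i$ out against $P$ with an error of at most
$$C\exp\big(qu_j(\alpha\log^2n-b\log^3n)\big),$$
which is negligible. Change $S$ back to $T$, and repeat with the next cluster.

The same argument applies to every subfamily of the times. Hence, up to a negligible error, $\mathsf k_t$ may be computed as if the clusters were independent. In that case it vanishes. ∎

**Proposition 11.** *Let $h$ be as in Theorem 2, and let $g\in\mathcal G$. Then $V_T(g)$ converges absolutely. Suppose further that $V_T(g)>0$, and let $\Phi=\Phi_n$ be deterministic with $\|\Phi\|_\infty+P\Phi^2\le CN$ and $\mathrm{Lip}(\Phi)\le n^C$. Then $Y=Q_h(g)+\nu(\Phi)$ satisfies*
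$$\frac{Y-\mathbb EY}{\sqrt{2nN\,V_T(g)+n\,\sigma_T^2(\Phi)}}\Rightarrow\mathcal N(0,1).$$

*Proof.* Let $G(x,y)=g((x-y)/h)$. The cumulant measures of $\nu$ are $\mathsf C_1=0$ and $\mathsf C_q=\sum_{t\in\{1,\dots,n\}^q}\mathsf k_t$ for $q\ge2$.

*Step 1: diagrams.* We use the formula of Leonov and Shiryaev (1959) for cumulants of products. It expresses the $p$-th cumulant of $Y$ as a sum of terms of the following form.

- Choose $p_2$ factors $G$ and $p_1$ factors $\Phi$, with $p_1+p_2=p$.
- Partition their $2p_2+p_1$ variables into $v$ blocks. The multigraph with the blocks as vertices and the factors $G$ as edges must be connected.
- Integrate the product of the factors, using the measure $\mathsf C_q$ for each block of size $q$.

The formula applies directly when $G$ is a finite sum of products of functions of one variable, and extends by uniform approximation. Since $\mathsf C_1=0$, all blocks have size at least two.

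By Lemma 10, we may discard from each $\mathsf C_q$ the tuples of diameter greater than $\lambda_n$, at negligible cost. Afterwards, every marginal of $|\mathsf C_q|$ is at most $\lambda_nnP$.

*Step 2: higher cumulants.* Choose a spanning tree and a root, and bound the other edges by $\|g\|_\infty$. Integrate out the leaves one at a time. Each non-root vertex contributes at most $\lambda_nn\sup_yP|G(\cdot,y)|\le\lambda_nN$.

If $p_1\le1$, the block sizes force $v\le p_2$. Bounding $\Phi$ by $CN$, the term is at most $\lambda_nnN^{v-1+p_1}\le\lambda_nnN^{p-1}$.

If $p_1\ge2$, apply $2|\Phi(x)\Phi(x')|\le\Phi(x)^2+\Phi(x')^2$ to two of the factors $\Phi$, and bound the others by $CN$. Root the tree at the vertex carrying the square, which contributes $\lambda_nnP\Phi^2\le\lambda_nnN$. Connectedness gives $v\le p_2+1$. The term is therefore at most $\lambda_nnN^{v+p_1-2}\le\lambda_nnN^{p-1}$.

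Thus the $p$-th cumulant of $Y/\sqrt{nN}$ is $O(\lambda_nh^{d(p/2-1)})$, which tends to zero for $p\ge3$. By the method of moments, it remains to show that
$$\mathrm{Var}\,Y=2nNV_T(g)+n\sigma_T^2(\Phi)+o(nN).$$

*Step 3: reduction of the variance.* Lags of size at least $m$ contribute negligibly, so $\mathrm{Var}\,\nu(\Phi)=n\sigma_T^2(\Phi)+O(\lambda_nN)$. The covariance of $Q_h(g)$ and $\nu(\Phi)$ is a single block of size three. It is at most $\lambda_nnP|\Phi|\le\lambda_nn\sqrt N=o(nN)$.

In $\mathrm{Var}\,Q_h(g)$, the block of size four gives $O(\lambda_nn)=o(nN)$. The two connected pairings give
$$2\int G(x,y)G(x',y')\,\mathsf C_2(dx,dx')\,\mathsf C_2(dy,dy').$$
Extend $(X_i)$ to a two-sided stationary process, and let $(X_i')$ be an independent copy. Up to a negligible error,
$$\mathsf C_2=\sum_{|k|<m}(n-|k|)\big(\mathrm{law}(X_0,X_k)-P\otimes P\big).$$
Each integral involving $P\otimes P$ is $O(h^{2d})$. Hence
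$$\frac{\mathrm{Var}\,Q_h(g)}{2nN}=\sum_{|k|,|k'|<m}a_{k,k'}+o(1),\qquad a_{k,k'}=h^{-d}\,\mathbb E\big[G(X_0,X_0')\,G(X_k,X'_{k'})\big].$$

Condition on $X'$. Integrate out the earlier of $X_0,X_k$ using Lemma 7(a), and then the later one. By symmetry between $X$ and $X'$,
$$|a_{k,k'}|\le C\big(h^d+\delta_{\max(|k|,|k'|)}\big).\tag{9}$$
The second term is summable over $\mathbb Z^2$, and $m^2h^d\to0$. So it suffices to find the limit of each $a_{k,k'}$.

*Step 4: the limits.* An event $E$ that depends only on $X$, or only on $X'$, contributes at most $C\Pr(E)$ to $a_{k,k'}$. This follows by integrating $|G(X_0,X_0')|$ over the other copy.

Let $q=|k|+|k'|$. At an arbitrarily small cost, uniformly in $h$, we may therefore assume two things. First, $T$ agrees with a fixed Lipschitz map $S$ at all $X_i$ and $X_i'$ with $|i|\le q$. Second, by Lemma 7(b), the points $X_{-q},\dots,X_q$ are separated by a fixed positive distance.

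Suppose that $k\ne k'$. By the decay of $g$, we may restrict to $|X_0-X_0'|\le\sqrt h$ and $|X_k-X'_{k'}|\le\sqrt h$. Put $j=\max(k',0)$. Apply $S^j$ to the first pair and $S^{j-k'}$ to the second. Then $X_j$ and $X_{j+k-k'}$ are both within $C\sqrt h$ of $X_j'$. For small $h$ this contradicts the separation. So $a_{k,k'}\to0$.

Suppose that $k=k'\ge0$. Replacing $T^k$ by $S^k$ and substituting $X_0=x$, $X_0'=x+hu$, we obtain
$$\iint f(x)f(x+hu)\,g(u)\,g\Big(\frac{S^k(x+hu)-S^k(x)}h\Big)\,du\,dx.$$
We can pass to the limit by Rademacher's theorem, continuity of translations in $L_1$, and dominated convergence. The derivative of $S^k$ equals $J_k$ almost everywhere on $\{S^k=T^k\}$. Letting $\theta\to0$ gives
$$a_{k,k}\to\iint f(x)^2g(u)\,g\big(J_k(x)u\big)\,du\,dx.$$
Finally, $a_{-k,-k}=a_{k,k}$ by stationarity. The limits sum to $V_T(g)$, and (9) gives absolute convergence. ∎

### 5.4 Proofs of Theorems 2 and 3 and Proposition 4

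Under Assumption 3, $\mathbb Ee_h(X_0-X_k)\le Ch^d$ for all $k\ge1$. Pairs at least $m$ apart contribute negligibly to $\mathbb EQ_h(g)$. So, for $h$ as in Theorem 2,
$$\mathbb EE_n(h)\le\lambda_nN,\qquad\mathbb EQ_h(g)=ng(0)+O(\lambda_nN)=ng(0)+o(\sqrt{nN}).\tag{10}$$

**Proof of Theorem 2.** We have $I_n=Q_h(K*K)/(nN)$. The function $K*K$ is nonnegative, and positive near $0$. Hence every term of $V_T(K*K)$ is positive. Part (i) is now Proposition 11 with $\Phi=0$, and (ii) follows from (10).

For (iii), take $S$ as in Lemma 10. W.o.p. each summand of $\hat a_k$ equals $F_k(X_i,X_j)$, where
$$F_k(x,y)=G(x,y)\,G(S^kx,S^ky),\qquad\|F_k\|_{\mathcal C}\le e^{C\log^3n}.$$
By Assumption 1, arguments of $F_k$ more than $(\log n)^{4/\gamma}$ apart in time may be treated as independent, with negligible error. So $\mathbb E\hat a_k-a_{k,k}$ is negligible.

Likewise, the covariance of two summands is negligible except for at most $\lambda_nn^3$ quadruples of indices. For those it is $O(h^d)$. Thus $\mathrm{Var}\,\hat a_k\le\lambda_n/N$, uniformly in $k\le\log n$. Now use (9) and Step 4 above. ∎

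**Proof of Theorem 3.** For $g\in\{\psi,\chi\}$ and any matrix $A\ne0$, (4) gives
$$\int g(u)g(Au)\,du=(2\pi)^{-d}\int\tilde g(A^\top\omega)\,\tilde g(\omega)\,d\omega>0.$$
Since $T^k$ preserves an absolutely continuous measure, the area formula gives $\det J_k\ne0$ $P$-almost everywhere. Hence $V_T(g)>V_0(g)$.

*The deterministic criterion.* We have $h_n^{2s+d}\sim dR/(2sb_0n)$. If $M(h)/M(h_n)\to1$ along a sequence, then $h/h_n\to1$. By the proof of Theorem 1, this applies to $\hat h_l$ and to any minimizer $h^\circ$ of ISE.

By Plancherel's theorem,
$$B(hz)=(2\pi)^{-d}\int\big(1-e^{-z^2h^2|\omega|^2/2}\big)^2|\tilde f(\omega)|^2\,d\omega.$$
This is holomorphic in $|\arg z|<\pi/4$, and bounded by $CB(h)$ on compact subsets. By Vitali's theorem, $B(hz)/(b_0h^{2s})\to z^{2s}$ together with all derivatives. It follows that $\partial^2M(h)\sim\Delta/N$ whenever $h/h_n\to1$.

*Second derivatives.* On $[h_n/2,2h_n]$, (10) gives $\sup r_n=O_P(n^{-c})$ for some $c>0$. The Fourier transforms of $\psi,\chi,\dot\psi,\dot\chi$ are bounded in modulus by $C(1-\tilde K)$. For each of these functions $g$, therefore,
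$$P(g_h*f)^2\le CB(h)\le C/N,\qquad\|g_h*f\|_\infty\le C.\tag{11}$$
Lemmas 6, 8 and 9, together with (2), now give
$$\sup_{[h_n/2,\,2h_n]}\Big(|\partial^2\mathrm{CV}_l-\partial^2M|+|\partial^2\mathrm{ISE}-\partial^2M|\Big)=O_P(n^{-c}/N).\tag{12}$$
The differentiated form of (6), Assumption 3 and Lemma 8 give
$$\sup_{[h_n/2,\,2h_n]}|\partial\mathrm{CV}_l-\partial\mathrm{CV}^*|=O_P\big((l+1)/n\big).\tag{13}$$

*Part (i).* Since $\partial M(h_n)=0$, differentiating (3) yields
$$nN\,\partial\mathrm{CV}^*(h_n)=Q_{h_n}(\psi)-n\psi(0)+\nu(2N\psi_{h_n}*f).$$
By (10), (11) and Proposition 11, this is asymptotically centred normal with variance
$$nN\big(2V_T(\psi)+4N\sigma_T^2(\psi_{h_n}*f)\big).$$
By (13), the same holds with $\mathrm{CV}_l$ in place of $\mathrm{CV}^*$. Since $\partial\mathrm{CV}_l(\hat h_l)=0$, the mean value theorem and (12) give
$$\log(\hat h_l/h_n)=-(1+o_P(1))\,\frac N\Delta\,\partial\mathrm{CV}_l(h_n).$$
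This proves (i). By (11) and Assumption 1, $N\sigma_T^2(\psi_{h_n}*f)\le\lambda_n$. Hence also $\log(\hat h_l/h_n)=O_P(\lambda_nh_n^{d/2})$.

*Part (ii).* By (13), $\partial\mathrm{CV}_0(\hat h_l)=O_P((l+1)/n)$, while $\partial\mathrm{CV}_0(\hat h_0)=0$. Between these two bandwidths, $\partial^2\mathrm{CV}_0=(1+o_P(1))\Delta/N$. The claim follows.

*Part (iii).* Let $H=\mathrm{CV}_l-\mathrm{ISE}$. By (12) and the last bound in part (i),
$$-\partial\mathrm{ISE}(\hat h_l)=\partial H(\hat h_l)=\partial H(h_n)+o_P\big((nN)^{-1/2}\big).$$
By (2), (3) and (13),
$$nN\,\partial H(h_n)=2\big(Q_{h_n}(\chi)-n\chi(0)+\nu(N\chi_{h_n}*f)\big)+o_P(\sqrt{nN}).$$
So, by (10), (11) and Proposition 11, $\partial\mathrm{ISE}(\hat h_l)$ is asymptotically centred normal with variance
$$\frac{4\big(2V_T(\chi)+N\sigma_T^2(\chi_{h_n}*f)\big)}{nN}.$$
Taylor expansion in $\log h$ around $h^\circ$, using (12), gives
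$$\mathrm{ISE}(\hat h_l)-\mathrm{ISE}(h^\circ)=(1+o_P(1))\,\frac N{2\Delta}\,\big(\partial\mathrm{ISE}(\hat h_l)\big)^2.$$
This proves (iii). ∎

**Proof of Proposition 4.** Write $h=h_n$. Since $g$ is even with integral zero, $\Psi$ is odd and decays exponentially. Integration by parts gives $g_h*f=\phi_0+\phi_1+O(h)$ on $[0,1]$, where
$$\phi_0(x)=f(0)\Psi(x/h),\qquad\phi_1(x)=f(1)\Psi((1-x)/h).$$
Lags $k\ge m$ contribute negligibly to $\sigma_T^2(g_h*f)$. At each smaller lag, the means and the remainder $O(h)$ contribute $O(h^2)$. We may also cut off $\phi_0$ and $\phi_1$ at distance $h\log^2n$ from their endpoints.

Given $X_1$, we have $X_0=1/(j+X_1)$ with probability
$$\frac{1+X_1}{(j+X_1)(j+1+X_1)},\qquad j\ge1.$$
Hence $\Pr(X_0\le t\mid\mathcal F_1)\le Ct$. For $k\ge1$, it follows that each product of $\phi_0(X_0)$ with $\phi_0(X_k)$ or $\phi_1(X_k)$ has expectation $O(\lambda_nh^2)$.

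Since $T(1-t)=t/(1-t)$ for small $t$, the same holds with $\phi_1(X_0)$ in place of $\phi_0(X_0)$ when $k\ge2$. Also $\phi_1(X_0)\phi_1(X_1)=0$. The remaining terms are
$$P\phi_0^2+P\phi_1^2\sim\big(f(0)^3+f(1)^3\big)\,h\int_0^\infty\Psi^2,$$
$$2\,\mathbb E\,\phi_1(X_0)\phi_0(X_1)\sim2f(0)f(1)^2\,h\int_0^\infty\Psi^2.$$
As $f(0)=2f(1)$, they are asymptotic to $9c_gh$ and $4c_gh$. ∎

## 6 Conclusion

For geometrically $\mathcal C$-mixing systems with bounded invariant density, ordinary cross-validation is asymptotically optimal, and no gap is needed. Determinism shows in the fluctuations instead. They are governed by how quickly nearby orbits separate, through the series $V_T$. For the logistic map, the poles of the density make cross-validation inconsistent.

The optimality and limit theorems concern squared loss and gaps of polylogarithmic size. The analogous questions for $L_1$ loss and for the double kernel method are not settled here.
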